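\documentclass[amsmath,amssymb,aps]{revtex4}

\newcommand{\CT}{\operatorname{CT}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ff}[2]{{#1}^{\underline{#2}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Hardness of the density profile and the current distribution
for integrable exclusion and fragmentation processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For the totally asymmetric exclusion process and its discrete-time
fragmentation version the Bethe ansatz leads to determinants, whatever the
initial state. We show that backward hopping makes these processes
computationally hard, although they remain integrable. Fix rational forward and
backward hopping parameters $p,q>0$ and take a finite initial configuration as
input. Computing the current distribution to a prescribed number of digits is
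then \#P-hard, in continuous and in discrete time. If $p\neq q$ this is true
even of the mean density at a single site. The conditional probabilities in
continuous time are \#P-hard as well. Unless the polynomial hierarchy collapses,
none of these hard quantities is given by determinants of polynomial size with
efficiently computable or few-body entries, not even for a fixed positive
fraction of the initial states of $N$ particles on $N^7$ sites. We also obtain
\#P-hardness of the propagator of the homogeneous XXZ chain for rational
anisotropy $\Delta\neq0,\pm1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about driven particle systems in one dimension comes from
determinants. Sch\"utz \cite{Schu97} wrote the conditional probabilities of the
totally asymmetric simple exclusion process (TASEP) in this form, and Priezzhev
\cite{Prie02} did so for a discrete-time fragmentation process. R\'akos and
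Sch\"utz \cite{RS} deduced from these formulas the random matrix expressions
for the current \cite{Joha00}, see also \cite{NS}. They proposed to treat other
integrable hopping processes in the same way, and singled out the construction
of determinant representations as the main open task.

For many totally asymmetric models this has since been carried out for general
initial states \cite{MQR,MR,GKWZ}. For the partially asymmetric process (ASEP)
the Bethe ansatz gives $N$-fold integrals \cite{TW}. They reduce to tractable
Fredholm determinants for special initial states such as the step
\cite{TW2,BCG}. Here we show that there is an obstruction to such a reduction
for general initial states, and that it is present already in the mean density.

We study two processes with $N$ particles on $\mathbb Z$. Both are built from
the following moves on a bond, where $A$ is a particle and $0$ a vacancy:
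\begin{equation}
\label{moves}
A0\to 0A\quad\text{with weight }p,\qquad 0A\to A0\quad\text{with weight }q .
\end{equation}
In \emph{continuous time} the weights are rates, with $p\geq q\geq0$ and
$p+q=1$. This is the ASEP. In \emph{discrete time} they are probabilities, with
$0<p<1$ and $0\leq q<1$, and in each time step the bonds are visited once, from
right to left \cite{RSSS}. For $q=0$ pieces break off the front of each cluster
and advance by one site, which is the fragmentation process of
\cite{Prie02,RS}. For $q>0$ one obtains its integrable deformation, the
stochastic six-vertex model \cite{BCG} seen in a reflected moving frame. In
both cases $p$ and $q$ are fixed rational numbers.

Let $Y=(y_1<\dots<y_N)$ be the initial state and $x_1(t)<\dots<x_N(t)$ the
positions at time $t$. We consider
\begin{align*}
\rho(Y,x,t)&=\text{Prob}[\text{site $x$ is occupied at time $t$}],\\
P(Y,x,t)&=\text{Prob}[x_1(t)\geq x],\\
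Q(Y,X,t)&=\text{Prob}[\text{the configuration at time $t$ is $X$}].
\end{align*}
The second quantity is a value of the current distribution: it is the
probability that the integrated current across the bond $(x-1,x)$ is as large
as it can be.

To \emph{compute} one of these quantities means to find it within $2^{-b}$. The
positions, the numerator and denominator of $t$, and $b$ are given in unary.
Polynomial time thus means polynomial in the size of the system, the elapsed
time and the number of digits. A quantity is \emph{\#P-hard} if a subroutine for
it allows one to compute the permanent of a $0$--$1$ matrix in polynomial time,
and hence to solve every counting problem in \#P \cite{Val}.

\begin{theorem}
\label{main}
For each of the two processes:

(a) The density $\rho$ is computable in polynomial time if $q=0$ or $q=p$. In
all other cases it is \#P-hard.

(b) The current probability $P$ is computable in polynomial time if $q=0$. In
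all other cases it is \#P-hard.

In continuous time (b) holds also for $Q$, and all hardness statements hold
with $t$ restricted to $[1,2]$.
\end{theorem}

To relate this to the question of \cite{RS} we use a wide definition. Let $n$
be the length of the input and $c$ a constant. A \emph{determinant
representation} is a sum of at most $n^c$ determinants of order at most $n^c$,
with entries of modulus at most $2^{n^c}$. Each entry is either computable in
polynomial time, or is an arbitrary function of $n$, $N$, $t$ and at most $c$ of
the positions. The formulas of \cite{Schu97,Prie02} are of this kind. We call a
representation or an algorithm \emph{correct for $Y$} if it is correct for this
initial state and all values of the other arguments.

\begin{theorem}
\label{typical}
Take any of the hard cases of Theorem \ref{main} and any $\delta>0$. Suppose
that a determinant representation, or more generally a family of Boolean
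circuits of polynomial size, is correct for at least a fraction $\delta$ of the
$N$-particle states $Y\subset\{0,\dots,N^7-1\}$, for all large $N$. Then the
permanent has circuits of polynomial size.
\end{theorem}

The conclusion would imply $\mathrm{NP}\subset\mathrm{P/poly}$ and the collapse
of the polynomial hierarchy \cite{KL}. In this sense solvable initial states
are exceptional, at least among dilute ones. The theorems concern exact
formulas. They do not affect asymptotic results or simulation, which gives
$O(\log n)$ digits in polynomial time. Nor do they exclude formulas with a
growing number of integrations, or with kernels that are themselves hard to
evaluate.

Related hardness results put the computation into the model or concern other
objects. The six-vertex model is hard when the graph is part of the input
\cite{CFX}. Integrable scattering of distinguishable particles with adjustable
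velocities is hard to sample when intermediate measurements are allowed
\cite{ABKM}. Certain monomial symmetric polynomials are hard \cite{CLS}, and so
is counting matrices with margins given in unary \cite{Marg}. In our setting
the lattice and the rates are homogeneous and fixed, and in the case of $\rho$
the final configuration is summed over except at one site. We borrow from
\cite{CLS} the idea of treating power sums of auxiliary variables as free
parameters. Theorem \ref{typical} uses the self-correction of polynomials
developed in \cite{Lip,STV}.

Sec.~\ref{cont} treats continuous time. We show there that the Taylor
coefficients of the Bethe amplitude are hard, and recover them from $P$, $Q$
and $\rho$. The XXZ chain follows as a by-product. Sec.~\ref{disc} treats the
fragmentation process and Sec.~\ref{typ} typical initial states.
Sec.~\ref{concl} lists what remains open. Two interpolation lemmas are proved
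in the appendices.

\section{Continuous time ASEP}
\label{cont}

We write $|\nu|=\sum_i\nu_i$ for a vector $\nu$, and
$\ff{n}{k}=n(n-1)\cdots(n-k+1)$. The symbol $[z^\nu]$ extracts the coefficient
of $\prod_iz_i^{\nu_i}$ in the expansion on small circles around the origin,
and $\CT=[z^0]$. For both processes put
\begin{equation}
\tau=\frac qp,\qquad \beta=\frac p{p+q},\qquad \kappa=\frac{pq}{(p+q)^2},
\end{equation}
and
\begin{gather}
D(z,z')=1-z+\kappa zz',\qquad f(z,z')=\frac{z'-z}{D(z,z')},\\
F_N(z)=\prod_{1\leq i<j\leq N}f(z_i,z_j),\qquad
G_N(z)=F_N(z)\prod_{i=1}^N\frac1{1-\beta z_i}.
\end{gather}
Since $0\leq\kappa\leq1/4$, we have $|D|\geq1/25$ when both arguments have
modulus at most $4/5$. Hence $G_N$ is analytic there and
\begin{equation}
\label{Gbound}
|G_N(z)|\leq40^{N^2}\qquad\text{for }|z_1|,\dots,|z_N|\leq4/5 .
\end{equation}

\subsection{Known results}

\subsubsection{Bethe ansatz}

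Let $p>0$ and $p+q=1$. Theorem 2.1 of Tracy and Widom \cite{TW}, with their
variables $\xi_i$ replaced by $pz_i$, reads
\begin{equation}
\label{Q}
Q(Y,X,t)=p^{|X|-|Y|}e^{-Nt}\sum_{\sigma\in S_N}\CT\,A_\sigma(z)
\prod_{i}z_{\sigma(i)}^{x_i}\,z_i^{-y_i}\,e^{t(1/z_i+\kappa z_i)},
\end{equation}
where $X=(x_1<\dots<x_N)$ and
$A_\sigma=\sgn\sigma\prod_{i<j}D(z_{\sigma(i)},z_{\sigma(j)})/D(z_i,z_j)$.
Their Theorem 3.1 gives the distribution of $x_1(t)$. Summed over all sites
$\geq x$ it becomes
\begin{equation}
\label{P}
P(Y,x,t)=p^{\binom N2+|d|}e^{-Nt}\,\CT\,G_N(z)\prod_iz_i^{d_i}
e^{t(1/z_i+\kappa z_i)},\qquad d_i=x-y_i .
\end{equation}

We also need the sum of the amplitudes. With $v(z)=(1-pz)/(1-qz)$ and $p\neq q$
one has $D(z,z')/(z'-z)=(pv(z)-qv(z'))/(v(z)-v(z'))$. The Hall--Littlewood
symmetrization identity (Eq.~III(1.4) of \cite{Mac}) therefore gives
\begin{equation}
\label{sumA}
\sum_\sigma A_\sigma=c_NF_N,\qquad
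c_N=\prod_{k=1}^N\left(p^{k-1}+p^{k-2}q+\dots+q^{k-1}\right).
\end{equation}
By continuity this holds for $p=q$ too.

\subsubsection{Duality}

The density is related to $P$ by the self-duality of Sch\"utz \cite{Dual}, see
\cite{Lin} for discrete time. We recall the argument in a form that covers both
processes. For $Z\subset Y$ let $I(Z,Y)$ be the number of pairs $y<y'$ with
$y\in Z$ and $y'\in Y\setminus Z$. For a bounded function $g$ of $k$ particles
put
\begin{equation}
(\mathcal Dg)(Y)=\sum_{Z\subset Y,\ \#Z=k}\tau^{I(Z,Y)}g(Z).
\end{equation}
Then $\mathcal D$ commutes with the generator of the moves (\ref{moves}) on any
one bond. This is clear if $Y$ has at most one particle on the bond. If it has
two, pair each $Z$ containing only the left one with the set $Z'$ containing
the right one instead. The pair contributes a multiple of
$(p\tau-q)(g(Z')-g(Z))=0$. So $\mathcal D$ commutes with both time evolutions.

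Take for $g$ the indicator of $Z\subset[x,\infty)$. Then $\mathcal Dg$ is the
Gaussian binomial $\binom Jk_\tau$, where $J$ is the number of particles at
sites $\geq x$. Differentiating the identity
$s^J=\sum_k\binom Jk_\tau(s-1)(s-\tau)\cdots(s-\tau^{k-1})$ at $s=1$ gives
$J=\sum_{k\geq1}\gamma_k\binom Jk_\tau$ with
$\gamma_k=\prod_{j=1}^{k-1}(1-\tau^j)$. Hence
\begin{equation}
\label{h}
h(Y,x,t):=\sum_{x'\geq x}\rho(Y,x',t)
=\sum_{\emptyset\neq Z\subset Y}\gamma_{\#Z}\,\tau^{I(Z,Y)}P(Z,x,t).
\end{equation}

The easy cases of Theorem \ref{main} can be read off. If $q=0$ then
$G_N=\det\left(z_i^{j-1}(1-z_i)^{i-N-1}\right)$. So $P$ is an $N\times N$
determinant whose entries are rapidly convergent series, and the same is true
of $Q$ \cite{Schu97}. Moreover only the $N$ sets with $I(Z,Y)=0$ contribute to
(\ref{h}). If $q=p$ then $\gamma_k=0$ for $k\geq2$, and only single particles
contribute.

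\subsection{Calculation of permanents from the Bethe amplitude}
\label{core}

\begin{proposition}
\label{coef}
Fix any rational numbers $\kappa\neq0$ and $\beta$. Computing $[z^\nu]G_N(z)$
exactly, with $N$ and $\nu\in\mathbb Z_{\geq0}^N$ given in unary, is \#P-hard.
\end{proposition}

The proof has five steps. Each solves a new problem in polynomial time with the
previous one as a subroutine. Numbers of variables and orders of coefficients
are in unary, other rational numbers in binary. Besides interpolation in one or
two variables we use Lemma \ref{ext} of Appendix \ref{appA}. It says that a
polynomial of moderate size in many variables can be evaluated everywhere if it
can be evaluated at strictly ordered positive integer points.

Insert $M$ auxiliary variables $w_1,\dots,w_M$, in this order, at arbitrary
places in the list $z_1,\dots,z_N$. Write $a\prec i$ if $w_a$ stands before
$z_i$, and $a\succ i$ otherwise. For the merged list
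\begin{equation}
\label{insert}
G_{N+M}=G_M(w)\,G_N(z)\prod_i\chi_i(z_i;w),\qquad
\chi_i(z;w)=\prod_{a\prec i}f(w_a,z)\prod_{a\succ i}f(z,w_a).
\end{equation}
Steps 1--3 turn the $\chi_i$ into arbitrary one-body factors.

\medskip\noindent
\emph{Step 1. One can compute
$C(\nu,m)=[z^\nu]G_N(z)\prod_i(1-z_i)^{-m_i}$ for all $m\in\mathbb Z^N$.}

The lowest homogeneous part of $G_M(w)$ is $\prod_{a<a'}(w_{a'}-w_a)$. So for
any power series $g$ the coefficient of $w_1^0w_2^1\cdots w_M^{M-1}$ in $G_Mg$
is $g(0)$. Further, $\chi_i(z;0)=(-1)^{m_i}z^M(1-z)^{-m_i}$, where $m_i$ is the
number of auxiliary variables after $z_i$. Hence
\begin{equation}
\label{step1}
\Big[w_1^0w_2^1\cdots w_M^{M-1}\prod_iz_i^{\nu_i+M}\Big]G_{N+M}
=(-1)^{|m|}C(\nu,m).
\end{equation}
Every $m_1\geq\dots\geq m_N\geq0$ arises in this way. Since $C(\nu,m)$ is a
polynomial in $m$ of degree at most $|\nu|$, Lemma \ref{ext} gives all other
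$m$.

\medskip\noindent
\emph{Step 2. One can compute $R(w)=[z^\nu]G_N(z)\prod_i\chi_i(z_i;w)$ at all
rational points with $w_a\neq1$.}

Expand $E(w)=G_M(w)R(w)=\sum_kE_kw^k$. Let $E^{(K)}$ and $R^{(K)}$ denote
homogeneous parts of degree $K$. Take $n\in\mathbb Z_{\geq0}^M$ and an integer
$L\geq\max_an_a$. Step 1 for the merged list gives
\begin{equation}
[w^n]E(w)\prod_a(1-w_a)^{n_a-L-1}
=\sum_{k\leq n}E_k\prod_a\binom{L-k_a}{n_a-k_a}.
\end{equation}
Dividing by $\prod_a\binom L{n_a}$ we obtain
\begin{equation}
\Phi(n,L)=\sum_kE_k\prod_a\frac{\ff{n_a}{k_a}}{\ff{L}{k_a}} .
\end{equation}
For fixed $n$ this is a rational function of $L$ with denominator
$\prod_a\ff L{n_a}$ and numerator of degree at most $|n|$. We find it by
interpolation and expand it at $L=\infty$.

Since $1/\ff Lk=L^{-k}(1+O(1/L))$, the coefficient of $L^{-K}$ is a polynomial
in $n$ of degree at most $K$, whose part of degree $K$ is $E^{(K)}(n)$. For a
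positive integer vector $w$ we evaluate this polynomial at $n=jw$,
$j=0,\dots,K$, and take the coefficient of $j^K$. This gives $E^{(K)}(w)$, that
is, the Taylor series of $E(sw)$ in $s$. If the $w_a$ are distinct then
$G_M(sw)$ is $s^{M(M-1)/2}$ times a known series with nonzero constant term.
Division gives $R^{(K)}(w)$, and Lemma \ref{ext} extends this to all rational
$w$.

By (\ref{insert}), $R(sw)\prod_a(1-sw_a)^{|\nu|+N}$ is a polynomial in $s$ of
degree at most $2M(|\nu|+N)$. It is thus determined by the $R^{(K)}(w)$, and we
put $s=1$.

\medskip\noindent
\emph{Step 3. One can compute $[z^\nu]F_N(z)\prod_i\phi_i(z_i)$ for all
polynomials $\phi_i$ with rational coefficients and $\phi_i(0)=1$.}

Let $\nu_*=\max_i\nu_i$. For $g=0,\dots,N$ and $j=2,\dots,2\nu_*+2$ insert
$m_{gj}$ auxiliary variables of value $j$ between $z_g$ and $z_{g+1}$. Here
$g=0$ and $g=N$ are the two ends of the list. Dividing $R$ by
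$\prod_i\chi_i(0;w)\neq0$ we get
\begin{equation}
\label{step3}
[z^\nu]G_N(z)\prod_{i,j}
\left(\frac{f(j,z_i)}{f(j,0)}\right)^{\sum_{g<i}m_{gj}}
\left(\frac{f(z_i,j)}{f(0,j)}\right)^{\sum_{g\geq i}m_{gj}} .
\end{equation}
This is a polynomial in the $m_{gj}$ of degree at most $|\nu|$. By Lemma
\ref{ext} we may give them any rational values. Choose
$m_{gj}=r_{gj}-r_{g+1,j}$, where $r_{0j}=r_{N+1,j}=0$ and the other $r_{ij}$
are free. The two exponents become $-r_{ij}$ and $r_{ij}$, and the factor
attached to $z_i$ becomes
\begin{equation}
\label{onebody}
\exp\sum_{k\geq1}\frac{z_i^k}k\sum_jr_{ij}\,\alpha_k(j),\qquad
\alpha_k(w)=(1-\kappa w)^k-\left(\frac{\kappa w}{w-1}\right)^k .
\end{equation}
Because $\kappa\neq0$, the function $\alpha_k$ has a pole of order exactly $k$
at $w=1$. A nontrivial combination of $\alpha_1,\dots,\alpha_{\nu_*}$ is
therefore nonzero, and it has at most $2\nu_*$ zeros. As there are $2\nu_*+1$
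values of $j$, the matrix $(\alpha_k(j))_{k\leq\nu_*}$ has rank $\nu_*$. By
solving linear equations for the $r_{ij}$ we make (\ref{onebody}) agree with
$(1-\beta z_i)\phi_i(z_i)$ up to order $z_i^{\nu_*}$. Then (\ref{step3}) is the
required coefficient.

\medskip\noindent
\emph{Step 4. Let $w_1,\dots,w_M$ be distinct rationals with
$D(w_a,w_{a'})\neq0$ for $a\neq a'$, and let $W$ be a rational $N\times M$
matrix. One can compute}
\begin{equation}
\label{Sigma}
\Sigma=\sum_{\sigma}F_N(w_{\sigma(1)},\dots,w_{\sigma(N)})\prod_iW_{i\sigma(i)},
\end{equation}
\emph{where $\sigma$ runs over the injections
$\{1,\dots,N\}\to\{1,\dots,M\}$.}

Replace $w$ by $sw$ and expand in $s$. We may then sum over all maps $\sigma$,
because $F_N$ vanishes when two arguments coincide. With
$\eta_{ik}=\sum_aW_{ia}w_a^k$ this gives
\begin{equation}
\label{SigmaK}
[s^K]\Sigma(s)=\sum_{|k|=K}\left([z^k]F_N\right)\prod_i\eta_{ik_i}.
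\end{equation}
Apply Step 3 with all $\nu_i=K+1$ and
$\phi_i(z)=1+r\sum_{k=0}^K\eta_{ik}s^kz^{K+1-k}$. The result is a polynomial in
$r$ and $s$, and its coefficient of $r^Ns^K$ is (\ref{SigmaK}). Finally
$\Sigma(s)\prod_{a\neq a'}D(sw_a,sw_{a'})$ is a polynomial of degree at most
$2M^2$. So we know it, and can put $s=1$.

\medskip\noindent
\emph{Step 5. One can compute the permanent of an $n\times n$ matrix $B$ with
entries $0,1$.}

We use points $c_{ve}$ and $u_e^0,u_e^1$, where $1\leq v,e\leq n$. The matrix
$W$ has $n^2+n$ rows, in the following order.
\begin{itemize}
\item Left rows $v=1,\dots,n$. Row $v$ is supported on $c_{v1},\dots,c_{vn}$.
\item Middle rows $e=1,\dots,n$. Row $e$ is supported on $u_e^0,u_e^1$.
\item Right blocks $v=n,\dots,1$, in this reversed order, of $n-1$ rows each.
The $j$th row of block $v$ has entry $1$ at $c_{vj}$ and $c_{v,j+1}$, and $0$
elsewhere.
\end{itemize}
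Call left row $v$ together with right block $v$ the $v$th group. If the left
row takes $c_{ve}$, injectivity forces the $j$th row of the block to take
$c_{vj}$ for $j<e$ and $c_{v,j+1}$ for $j\geq e$. The contributing injections
are thus labelled by the choices $e_1,\dots,e_n$ of the left rows and the
choices $s\in\{0,1\}^n$ of the middle rows.

The order of the rows removes the interaction between groups. For $v<v'$ the
whole group $v'$ lies between the left row and the right block of group $v$.
It occupies the set $\{c_{v'1},\dots,c_{v'n}\}$ whatever $e_{v'}$ is. Hence the
product of the factors $f$ within group $v$, and between group $v$ and all
groups $v'>v$, depends only on $e_v$. Call it $\Omega_v(e_v)$. Put also
\begin{equation}
\Gamma_e(s_e)=\prod_{v,e'}f(u_e^{s_e},c_{ve'}),\qquad
S(c,u)=\frac{f(c,u)}{f(u,c)}=-\frac{D(u,c)}{D(c,u)} .
\end{equation}
The value of $F_N$ for the injection is then
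\begin{equation}
F_n(u_1^{s_1},\dots,u_n^{s_n})\prod_e\Gamma_e(s_e)
\prod_v\Big(\Omega_v(e_v)\prod_{e'}S(c_{ve_v},u_{e'}^{s_{e'}})\Big).
\end{equation}
Under the hypothesis of Step 4 all $\Omega_v$ and $\Gamma_e$ are explicit
nonzero numbers. Give left row $v$ the entries $B_{ve}/\Omega_v(e)$, and middle
row $e$ the entries $(-1)^{1-s_e}/\Gamma_e(s_e)$. This yields
\begin{equation}
\label{gadget}
\Sigma=\sum_{s\in\{0,1\}^n}(-1)^{n-|s|}F_n(u_1^{s_1},\dots,u_n^{s_n})
\prod_v\sum_eB_{ve}\prod_{e'}S(c_{ve},u_{e'}^{s_{e'}}).
\end{equation}

We now place the points near zeros of $S$. Fix an integer $U>2+2/|\kappa|$ and
put
\begin{equation}
U_e=U+e,\qquad C_e=\frac{U_e-1}{\kappa U_e},\qquad
u_e^0=U_e,\qquad u_e^1=U_e+\epsilon,\qquad c_{ve}=C_e+v\epsilon^2 .
\end{equation}
The $2n$ numbers $U_e,C_e$ are distinct, and $|C_e|<1/|\kappa|$. We have
\begin{align*}
D(U_e,C_{e'})&=1-U_e/U_{e'}, & D(U_e,U_{e'})&=1-U_e+\kappa U_eU_{e'},\\
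D(C_e,C_{e'})&=1-C_e/U_{e'}, & D(C_e,U_{e'})&=1-C_e+(1-1/U_e)U_{e'} .
\end{align*}
By the choice of $U$ the only ones that vanish are the $D(U_e,C_e)$, and near
them
\begin{equation}
D(u_e^{s_e},c_{ve})=-s_e\epsilon/U_e+\kappa v\epsilon^2u_e^{s_e} .
\end{equation}
So the hypothesis of Step 4 holds for all but polynomially many $\epsilon$.
Moreover
\begin{equation}
\prod_{e'}S(c_{ve},u_{e'}^{s_{e'}})=\epsilon\,s_eK_e+O(\epsilon^2),\qquad
K_e=\frac{\prod_{e'\neq e}S(C_e,U_{e'})}{U_e\,D(C_e,U_e)}\neq0 .
\end{equation}
Ryser's formula \cite{Rys} states that
$\per B=\sum_s(-1)^{n-|s|}\prod_v\sum_eB_{ve}s_e$. Applied to the matrix
$(B_{ve}K_e)$ it gives
\begin{equation}
\Sigma=\epsilon^n\,F_n(U_1,\dots,U_n)\,K_1\cdots K_n\,\per B+O(\epsilon^{n+1}).
\end{equation}
Multiplied by the product of $D$ over all ordered pairs of distinct points,
(\ref{gadget}) becomes a polynomial in $\epsilon$ of degree $O(n^4)$.
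Interpolation therefore gives the coefficient of $\epsilon^n$ in $\Sigma$, and
with it $\per B$. This proves Proposition \ref{coef}.

\subsection{Current distribution and conditional probabilities}
\label{current}

The exponents $\nu_i$ in Proposition \ref{coef} are in arbitrary order, whereas
particle positions are ordered. The link between them is that the time
dependence of $P$ is governed by polynomials in the positions. By Lemma
\ref{taylor} of Appendix \ref{appB}, a subroutine for $\rho$, $P$ or $Q$ on
$1\leq t\leq2$ yields the exact Taylor coefficients of that quantity at $t=0$.

Write $G_N(z)e^{\kappa t\sum_iz_i}=\sum_{n,r}G_{n,r}z^nt^r$. For $k\geq0$ one
has $\CT z^ke^{t/z}=t^k/k!$. So if all $d_i\geq0$, (\ref{P}) becomes
\begin{gather}
\label{series}
P(Y,x,t)=p^{\binom N2+|d|}e^{-Nt}\sum_{K\geq0}
\frac{t^{|d|+K}\,\Pi_K(d)}{\prod_i(d_i+K)!},\\
\label{Pi}
\Pi_K(d)=\sum_{|n|+r=K}G_{n,r}\prod_i\prod_{j=n_i+1}^K(d_i+j).
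\end{gather}
Thus $P$ gives the values of the polynomial $\Pi_K$, of degree at most $NK$, at
all integer points $d_1>\dots>d_N\geq0$. By Lemma \ref{ext} we can evaluate it
at $d=-\nu$, where $|\nu|=K$. There the product over $j$ vanishes if
$n_i<\nu_i$. Only the term $n=\nu$, $r=0$ survives:
\begin{equation}
\label{special}
\Pi_K(-\nu)=\prod_i(K-\nu_i)!\ [z^\nu]G_N .
\end{equation}
Hence $P$ is \#P-hard for $q\neq0$.

For $Q$ we would like to put all $x_i$ equal and use (\ref{sumA}). Exclusion
forbids this, but it can be done modulo a prime. Let $d_i=x-y_i\geq0$. Let
$\ell>d_1+K$ be a prime not dividing the denominator of $\kappa$, and take
$x_i=x+(i-1)\ell$. Define $A_{\sigma;n,r}$ from $A_\sigma$ as $G_{n,r}$ was
defined from $G_N$. The coefficient of $t^{|X|-|Y|+K}$ in the sum over $\sigma$
in (\ref{Q}) is
\begin{equation}
\label{Qcoef}
\sum_\sigma\sum_{|n|+r=K}A_{\sigma;n,r}\prod_i
\frac1{\big((i-1)\ell+d_{\sigma(i)}+n_{\sigma(i)}\big)!} .
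\end{equation}
The denominators of the $A_{\sigma;n,r}$ are prime to $\ell$, and
$(j\ell)!/(j\ell+k)!\equiv1/k!\pmod\ell$ for $0\leq k<\ell$. So (\ref{Qcoef}),
multiplied by $\prod_{j<N}(j\ell)!$, is congruent to
\begin{equation}
c_N\,\Pi^0_K(d)\Big/\prod_i(d_i+K)!\pmod\ell .
\end{equation}
Here $\Pi_K^0$ is (\ref{Pi}) with $F_N$ in place of $G_N$. Since $c_N\neq0$,
polynomially many primes determine $\Pi_K^0(d)$ by the Chinese remainder
theorem. We conclude as before, now using Proposition \ref{coef} with
$\beta=0$. So $Q$ is \#P-hard for $q\neq0$.

The same argument applies to the XXZ chain
$H=\sum_x(\sigma_x^+\sigma_{x+1}^-+\sigma_x^-\sigma_{x+1}^++2\Delta n_xn_{x+1})$,
where $n_x=\sigma_x^+\sigma_x^-$.

\begin{theorem}
For fixed rational $\Delta\neq0,\pm1/2$, computing
$\langle X|e^{-itH}|Y\rangle$ between configurations of finitely many up spins
is \#P-hard, even for $1\leq t\leq2$.
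\end{theorem}

To see this let $\mathcal M$ be the matrix with entry $1$ for a hop to the
right, $\kappa$ for a hop to the left, and the number of adjacent pairs of
particles on the diagonal. The ASEP generator is conjugate to $\mathcal M-N$ by
the factor $p^{|X|}$. So the sum over $\sigma$ in (\ref{Q}) equals
$\langle X|e^{t\mathcal M}|Y\rangle$. The Taylor coefficients of both sides are
polynomials in $\kappa$, so this holds for all $\kappa$. For
$\kappa=1/(4\Delta^2)$, counting the steps of each kind gives
$\langle X|H^k|Y\rangle=(2\Delta)^{k-|X|+|Y|}\langle X|\mathcal M^k|Y\rangle$.
Lemma \ref{taylor} thus provides (\ref{Qcoef}).

Eq.~(\ref{sumA}) is also polynomial in $\kappa$, with $p,q$ now the complex
numbers determined by $p+q=1$, $pq=\kappa$. If $c_N=0$ then $q/p\neq1$ is a
root of unity. Then $q/p+p/q=4\Delta^2-2$ is a rational algebraic integer in
$[-2,2)$, which forces $\Delta\in\{0,\pm1/2\}$. So $c_N\neq0$ and the proof for
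$Q$ goes through.

\subsection{The density profile}
\label{density}

Now let $p>q>0$. Then $0<\tau<1$ and $(1-\tau)^N\leq\gamma_k\leq1$ for
$k\leq N$. The hard quantity $P(Y,x,t)$ is one of the $2^N-1$ terms of
(\ref{h}), and for small $t$ it is masked by the terms with fewer particles. We
isolate it by continuing to large \emph{negative} times, where it dominates.
Fix $Y$, $K$ and $x\geq y_N$, and put $d_i=x-y_i$. We show how to compute
$\Pi_K(d)$ from $\rho(Y,\cdot,\cdot)$.

The $k$th Taylor coefficient of $\rho(Y,x',t)$ vanishes for $x'>y_N+k$. So we
know the Taylor coefficients of $h$ exactly. They are bounded by
$N(2N)^k/k!$. We can therefore evaluate $h$ at negative times of polynomial
size, to polynomially many digits. Eqs.~(\ref{P}) and (\ref{h}) remain valid
there, because both sides are entire in $t$.

Let $m\geq2$ be an integer and $L=m^2$. For $|\zeta|\leq4/5$ put
\begin{equation}
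t(\zeta)=\frac{L\zeta}{1-\kappa\zeta^2},\qquad
\mu(\zeta)=p\,\zeta\exp\frac{1-\zeta+\kappa\zeta^2}{1-\kappa\zeta^2}.
\end{equation}
Let $Z\subset Y$ have $k$ elements. In (\ref{P}) for $P(Z,x+L,t(\zeta))$ we
integrate over $z_j=\zeta e^{i\theta_j}$, where $j$ runs over the particles of
$Z$. This gives $P(Z,x+L,t(\zeta))=\mu(\zeta)^{kL}\Psi_Z(\zeta)$ with
\begin{equation}
\Psi_Z(\zeta)=p^{\binom k2}\int G_k(z)\prod_j(pz_j)^{d_j}
\exp\left\{L\Big[i\theta_j-i\sin\theta_j
-\frac{1+\kappa\zeta^2}{1-\kappa\zeta^2}(1-\cos\theta_j)\Big]\right\}
\frac{d\theta_j}{2\pi}.
\end{equation}
The fraction in the exponent has positive real part. By (\ref{Gbound}),
$\Psi_Z$ is analytic and bounded by $40^{N^2}$ on the disc $|\zeta|\leq4/5$,
\emph{uniformly in $L$}. On the interval $-3/4\leq\zeta\leq-1/2$ we have
$|t(\zeta)|<L$ and $|\mu|\geq e^{3/2}/4>1.1$. So (\ref{h}) gives there
\begin{equation}
\label{dominant}
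\left|\Psi_Y(\zeta)-\frac{h(Y,x+L,t(\zeta))}{\gamma_N\,\mu(\zeta)^{NL}}\right|
\leq C^{N^2}\,1.1^{-m^2}.
\end{equation}
Here and below $C$ and $c$ are positive constants depending only on $p$.

Next we carry this information back to $\zeta=0$. Put $r=4/5$,
$\zeta_j=-\frac12-\frac j{4m}$ for $j=1,\dots,m$, and
$\mathcal B(\zeta)=\prod_jr(\zeta-\zeta_j)/(r^2-\zeta_j\zeta)$. The residue
theorem gives
\begin{equation}
\label{blaschke}
\Psi_Y(\zeta)=\sum_j\frac{\mathcal B(\zeta)\,\Psi_Y(\zeta_j)}
{\mathcal B'(\zeta_j)(\zeta-\zeta_j)}
+\frac{\mathcal B(\zeta)}{2\pi i}\oint_{|\eta|=r}
\frac{\Psi_Y(\eta)\,d\eta}{\mathcal B(\eta)(\eta-\zeta)} .
\end{equation}
On the contour $|\mathcal B|=1$. On $|\zeta|=1/4$ each factor of $\mathcal B$
has modulus at most an absolute constant smaller than $1$. Also
$|\mathcal B'(\zeta_j)|\geq(2m)^{-m}$. Drop the integral in (\ref{blaschke})
and replace $\Psi_Y(\zeta_j)$ by its approximation (\ref{dominant}). On
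$|\zeta|=1/4$ the total error is at most $C^{N^2}e^{-cm}$. By Cauchy's estimate
we obtain the Taylor coefficients of $\Psi_Y$ up to order $|d|+K$ with error at
most
\begin{equation}
\label{error}
4^{|d|+K}C^{N^2}e^{-cm}.
\end{equation}

These coefficients can be rounded to their exact values. Indeed, (\ref{series})
gives
\begin{equation}
\label{Psi}
\Psi_Y(\zeta)=\left(\frac{L^Le^{-L}}{L!}\right)^{\!N}p^{\binom N2+|d|}
g(\zeta)^{NL}\sum_{j\geq0}
\frac{t(\zeta)^{|d|+j}\,\Pi_j(d+L)}{\prod_i(L+1)(L+2)\cdots(L+d_i+j)},
\end{equation}
where
$g(\zeta)=(1-\kappa\zeta^2)^{-1}\exp[-2\kappa\zeta^2/(1-\kappa\zeta^2)]$ and
$d+L$ has entries $d_i+L$. The first factor is at least $(3m)^{-N}$. Up to
order $|d|+K$ the Taylor coefficients of the rest are rational. They have a
known common denominator at most $m^{n_1}$, where $n_1$ is polynomial in
$N+|d|+K$ and independent of $m$. The error (\ref{error}) is exponentially
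small in $m$. So rounding is exact once $m$ exceeds a polynomial in $N+|d|+K$.

Since $g(0)=1$ and $t(\zeta)=L\zeta+O(\zeta^3)$, (\ref{Psi}) is a triangular
system for $\Pi_0(d+L),\dots,\Pi_K(d+L)$. Finally $\Pi_K(d+L)$ is a polynomial
in $L$ of degree at most $NK$. We repeat the calculation for $NK+1$ values of
$m$ and interpolate to $L=0$. This gives $\Pi_K(d)$. By Lemma \ref{ext} and
(\ref{special}) the density is \#P-hard, and Theorem \ref{main} is proved for
continuous time.

\section{The discrete-time fragmentation process}
\label{disc}

\subsection{Solution by Bethe ansatz}

The Bethe solution of this process is due to Borodin, Corwin and Gorin
\cite{BCG}. We give a short derivation of the one formula that we need.

A sweep over the bonds updates the particles in the order $N,\dots,1$. If the
site to its right is vacant, a particle hops there with probability $p$. If it
does not hop, or is blocked, it starts to slide. That is, it takes steps to the
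left, each with probability $q$, until a step fails or the next site is
occupied. For an isolated particle the slide and the full update are
\begin{equation}
Vg(y)=\sum_{k\geq0}(1-q)q^kg(y-k),\qquad Tg(y)=p\,g(y+1)+(1-p)Vg(y).
\end{equation}
They multiply the series $\sum_yg(y)\xi^y$ by $\hat V(\xi)=(1-q)/(1-q\xi)$ and
by $\hat T(\xi)=p/\xi+(1-p)\hat V(\xi)$. For all $y\in\mathbb Z^N$ define
\begin{equation}
\label{u}
u_t(y)=[\xi^y]\prod_{i<j}\frac{p(\xi_j-\xi_i)}{p-(p+q)\xi_i+q\xi_i\xi_j}
\prod_i\frac{\hat T(\xi_i)^t}{1-\xi_i}.
\end{equation}
We claim that $P(Y,0,t)=u_t(Y)$. For $t=0$ this is (\ref{P}) at time zero, for
the ASEP with rates $\beta$ and $1-\beta$. Since $u_{t+1}=T_1\cdots T_Nu_t$, it
remains to show that a sweep acts on $u_t$ as if the particles were
independent.

A direct calculation gives
\begin{equation}
\hat T(\xi)\hat V(\xi')-\hat V(\xi)
=\frac{(1-q)\,[\,p-(p+q)\xi+q\xi\xi'\,]}{\xi\,(1-q\xi)(1-q\xi')} .
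\end{equation}
For $\xi=\xi_{j-1}$ and $\xi'=\xi_j$ the square bracket cancels one denominator
in (\ref{u}). Apart from the factor $1/\xi_{j-1}$, what remains is
antisymmetric in these two variables. Its diagonal coefficients vanish, so
\begin{equation}
\label{bc}
T_{j-1}V_ju_t=V_{j-1}u_t\qquad\text{whenever }y_j=y_{j-1}+1 .
\end{equation}

Now freeze the coordinates $j+1,\dots,N$ and update only the particles
$j,\dots,1$. We show by induction on $j$ that the mean of $u_t$ is
$T_1\cdots T_{j-1}T_ju_t$ if particle $j$ is free to hop, and
$T_1\cdots T_{j-1}V_ju_t$ if it is blocked. This is clear for $j=1$. For $j>1$,
particle $j$ moves like an isolated one unless it is at $y_{j-1}+1$ at some
moment of a slide. If this does not happen, particle $j-1$ is free and the
induction hypothesis applies. If it does happen, particle $j$ stops and blocks
particle $j-1$. By induction the conditional mean is then
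$T_1\cdots T_{j-2}V_{j-1}u_t$, taken at $y_j=y_{j-1}+1$. For independent
particles the slide would continue, giving $T_1\cdots T_{j-2}T_{j-1}V_ju_t$ at
the same point. The two agree by (\ref{bc}), which proves the claim.

For $q=0$, (\ref{u}) is a determinant with finite sums as entries. The easy
cases of Theorem \ref{main} follow from (\ref{h}) as before.

\subsection{Calculation for the current and the density}
\label{dcalc}

Let $q>0$ and $y_1\geq0$. We observe the system at the moving site $x=t$. Using
$P(Y,t,t)=u_t(y_1-t,\dots,y_N-t)$ and substituting $\xi=\beta z$ we get
\begin{equation}
\label{Pdisc}
P(Y,t,t)=\beta^{\binom N2-|Y|}\,p^{Nt}\,\pi_Y(t),\qquad
\pi_Y(t)=[z^Y]\,G_N(z)\prod_i\lambda(z_i)^t,
\end{equation}
where
\begin{equation}
\lambda(z)=1+\frac{\lambda_1z}{1-q\beta z},\qquad
\lambda_1=\frac{(1-p)(1-q)}{p+q}\neq0 .
\end{equation}
Write $\log\lambda(z)=\lambda_1z\,\omega(z)$, so that $\omega(0)=1$. Expanding
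$\lambda^t=\sum_j(\lambda_1tz\omega)^j/j!$ in each variable, with
$j=y_i-n_i$, gives
\begin{gather}
\pi_Y(t)=\frac1{\prod_iy_i!}\sum_{K=0}^{|Y|}(\lambda_1t)^{|Y|-K}\,
\widetilde\Pi_K(Y),\\
\label{Pitilde}
\widetilde\Pi_K(y)=\sum_{|n|=K}\ \prod_i\ff{y_i}{n_i}\ \
[z^n]\,G_N(z)\prod_i\omega(z_i)^{y_i-n_i}.
\end{gather}
Thus $\pi_Y$ is a polynomial in $t$, and $|Y|+1$ values of $P$ determine all
$\widetilde\Pi_K(Y)$. (They vanish for $K>|Y|$.) By (\ref{Pitilde}),
$\widetilde\Pi_K$ is a polynomial in $y$ of degree at most $2K$. At $y=\nu$ with
$|\nu|=K$ the falling factorials force $n=\nu$, so
\begin{equation}
\label{dspecial}
\widetilde\Pi_K(\nu)=\prod_i\nu_i!\ [z^\nu]G_N .
\end{equation}
Lemma \ref{ext} and Proposition \ref{coef} show that $P$ is \#P-hard.

No particle advances by more than one site per step. So $h(Y,t,t)$ is a sum of
$y_N+1$ densities. By (\ref{h}) and (\ref{Pdisc}),
\begin{equation}
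h(Y,t,t)=\sum_{k=1}^Np^{kt}\,h_k(t),\qquad
h_N=\gamma_N\,\beta^{\binom N2-|Y|}\,\pi_Y ,
\end{equation}
with polynomials $h_k$ of degree at most $|Y|$. The numbers $p,p^2,\dots,p^N$
are distinct and nonzero. The values at $t=0,\dots,N(|Y|+1)-1$ therefore
determine all $h_k$, through a nonsingular confluent Vandermonde system. If
$q\neq p$ then $\gamma_N\neq0$, and we recover $\pi_Y$. So $\rho$ is \#P-hard.

Approximate values are enough in both cases. By (\ref{Pdisc}) and (\ref{h}), the
numbers $P(Y,t,t)$ and $h(Y,t,t)$ are rationals with a known denominator of
polynomial length, so they can be rounded to their exact values. This completes
the proof of Theorem \ref{main}.

\section{Typical initial states}
\label{typ}

We turn to Theorem \ref{typical}. A determinant representation yields circuits
of polynomial size. Indeed, for a given input length the entries that depend on
at most $c$ positions take only polynomially many values. These can be stored
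in a table, to polynomially many digits. Because the order and the entries are
bounded, this precision suffices for the determinants. So we may assume that
circuits are given.

We use the following result of Sudan, Trevisan and Vadhan (Sec.~4 of
\cite{STV}), stated in its circuit form. There is an absolute constant $c_0$
with this property. Let a polynomial of total degree at most $k$ on
$\mathbb F_\ell^N$ agree with a circuit of size $s$ on a fraction
$\varepsilon>c_0\sqrt{k/\ell}$ of all points. Then the polynomial is computed
at every point by a circuit of size polynomial in $s$, $N$, $k$,
$1/\varepsilon$ and $\log\ell$.

Each calculation in Secs.~\ref{current}, \ref{density} and \ref{dcalc} obtained
a value of a polynomial from a \emph{single} initial state $Y$. Take $x=N^7$ in
continuous time. According to the case, let $\Pi(y)$ be $\Pi_K(x-y)$,
$\Pi_K^0(x-y)$ or $\widetilde\Pi_K(y)$. For every $K\leq N^2$ we then have a
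circuit of size polynomial in $N$ that gives $\Pi(Y)$ for a fraction at least
$\delta$ of the states $Y\subset\{0,\dots,N^7-1\}$. The degree of $\Pi$ is at
most $N^3$.

Let $\ell$ be a prime with $N^4<\ell\leq2N^4$. The denominators of $\Pi$
contain only primes up to $K+1$ and finitely many primes determined by $p,q$.
So for large $N$ we can reduce $\Pi$ modulo $\ell$. Cut the window into blocks
$\{j\ell,\dots,j\ell+\ell-1\}$ and a remainder. In all but a fraction
$O(N^2\ell/N^7)=O(1/N)$ of the states, the particles lie in $N$ different
blocks. By averaging, there are blocks $j_1<\dots<j_N$ such that the circuit is
correct for a fraction at least $\delta/2$ of the states
\begin{equation}
y_i=j_i\ell+r_i,\qquad r\in\{0,\dots,\ell-1\}^N .
\end{equation}
For these states $\Pi(Y)\equiv\Pi(r)\pmod\ell$, and $r$ is not subject to any
ordering. For large $N$ we have $\delta/2>c_0N^{-1/2}\geq c_0\sqrt{N^3/\ell}$.
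We thus obtain a circuit of polynomial size for $\Pi$ on all of
$\mathbb F_\ell^N$.

By (\ref{special}) or (\ref{dspecial}) this gives $[z^\nu]G_N$ modulo $\ell$
whenever $|\nu|\leq N^2$, with $\beta=0$ in the case of $Q$. If $v$ is a common
denominator of $\kappa$ and $\beta$, then $v^{|\nu|}[z^\nu]G_N$ is an integer.
By (\ref{Gbound}) its modulus is $e^{O(N^2)}$. The product of the available
primes is $e^{(1+o(1))N^4}$, so the residues determine it.

It remains to remove the conditions that $N$ is large and $|\nu|\leq N^2$. Use
(\ref{step1}) with all $M$ auxiliary variables placed first, so that $m=0$.
This writes $[z^\nu]G_N$ as a coefficient of $G_{N+M}$ of order
$|\nu|+NM+\binom M2$, which is at most $(N+M)^2$ for every $M\geq|\nu|$. So the
problem of Proposition \ref{coef} has circuits of polynomial size, and hence so
does the permanent. This proves Theorem \ref{typical}.

\section{Conclusions}
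\label{concl}

Unless the polynomial hierarchy collapses, the determinant method of \cite{RS}
does not extend to the ASEP or to the two-way fragmentation process with a
general initial state. Within these two families the current distribution has
a determinant representation exactly when the hopping is totally asymmetric.
The density profile has one exactly when $q=0$ or $q=p$. The proof shows where
the difference comes from. For $\kappa=0$ the scattering amplitude is a ratio of
one-body factors, and all $\alpha_k$ in (\ref{onebody}) coincide. For
$\kappa\neq0$ they are linearly independent. The surrounding particles can then
impose an arbitrary one-body factor on each of the others.

Our result on typical states needs a density that tends to zero. We do not know
whether it holds for samples of a product measure of fixed density. Also open
are the XXZ chain at $\Delta=\pm1/2$, the other integrable chipping processes
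of Povolotsky \cite{Pov}, and the cost of approximating small probabilities to
a fixed relative error.

\appendix

\section{Polynomials known on the ordered sector}
\label{appA}

\begin{lemma}
\label{ext}
Let $\Pi$ be a polynomial in $N$ variables of degree at most $k$. Let a positive
integer $\Lambda$ be given such that $\Lambda\Pi$ has integer coefficients whose
absolute values sum to at most $\Lambda^2$. Suppose that a subroutine returns
$\Pi$ at integer points $y_1>\dots>y_N>0$, or at integer points
$0<y_1<\dots<y_N$. Then $\Pi(w)$ can be computed for every $w\in\mathbb Q^N$.
The time and the magnitudes of the $y_i$ used are polynomial in $N$, $k$,
$\log\Lambda$ and the binary length of $w$.
\end{lemma}

\emph{Proof.} Let $v$ be a common denominator of the $w_i$. Then
$\Lambda v^k\Pi(w)$ is an integer of polynomial length. For a prime $\ell$ not
dividing $v$ choose $0\leq r_i<\ell$ with $vr_i\equiv vw_i\pmod\ell$. Put
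$y_i=r_i+(N+1-i)\ell$, or $y_i=r_i+i\ell$. This point is strictly ordered, and
$\Lambda v^k\Pi(w)\equiv\Lambda v^k\Pi(y)\pmod\ell$. The first polynomially many
such primes have polynomial magnitude. By the Chinese remainder theorem they
determine the integer. \hfill$\square$

In all our applications a suitable $\Lambda$ is found in polynomial time. The
polynomials of Steps 1--3 are Taylor coefficients or homogeneous parts, of
polynomial order, of products of polynomially many explicit factors. A factor is
a rational function of one or two variables, or a power
$g(z)^m=\sum_j\binom mj(g(z)-1)^j$ with $g(0)=1$. Truncated at the required
order, each factor can be written out in polynomial time. The product of the
common denominators of the factors is a common denominator for the result. The
product of the sums of the absolute values of their coefficients bounds its
size. The same reasoning applies to each term of (\ref{Pi}) and
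(\ref{Pitilde}), with one denominator for all terms, and there are at most
$(K+1)^N$ terms.

\section{Taylor coefficients from a time window}
\label{appB}

\begin{lemma}
\label{taylor}
Let $g$ be entire with $|g(t)|\leq e^{A|t|}$, and suppose that
$v^kg^{(k)}(0)\in\mathbb Z[i]$ for all $k$, with a fixed positive integer $v$.
Given a subroutine that computes $g$ at rational $t\in[1,2]$, one can find
$g^{(k)}(0)$ exactly in time polynomial in $A$ and $k$.
\end{lemma}

\emph{Proof.} Let $g_m$ be the polynomial interpolating $g$ at $t_j=1+j/m$,
$j=0,\dots,m$. Hermite's formula reads
\begin{equation}
g(t)-g_m(t)=\frac1{2\pi i}\oint_{|s|=8}\ \prod_j\frac{t-t_j}{s-t_j}\
\frac{g(s)\,ds}{s-t}.
\end{equation}
For $|t|=1$ each ratio has modulus at most $1/2$, so
$|g-g_m|\leq2^{-m}e^{8A}$. The same bound holds for the difference of the $k$th
Taylor coefficients. Choose $m$ so that it is less than $1/(4v^kk!)$. The
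Lagrange polynomials have coefficients of polynomial length. So polynomially
many digits of the $g(t_j)$ give the coefficient of $g_m$ to the same accuracy,
and rounding gives that of $g$. \hfill$\square$

The lemma applies to $\rho$, $P$ and $Q$ with $A=2N$, which bounds the norm of
the generator on bounded functions, and with $v$ the denominator of $p$. For
the XXZ propagator one takes $A=2N(1+|\Delta|)$ and for $v$ the denominator of
$\Delta$.

\begin{thebibliography}{99}

\bibitem{Schu97} G.M. Sch\"utz, J. Stat. Phys. {\bf 88}, 427 (1997).

\bibitem{Prie02} V.B. Priezzhev, arXiv:cond-mat/0211052.

\bibitem{RS} A. R\'akos and G.M. Sch\"utz, J. Stat. Phys. {\bf 118}, 511
(2005); arXiv:cond-mat/0405464.

\bibitem{Joha00} K. Johansson, Commun. Math. Phys. {\bf 209}, 437 (2000).

\bibitem{NS} T. Nagao and T. Sasamoto, Nucl. Phys. B {\bf 699}, 487 (2004).

\bibitem{MQR} K. Matetski, J. Quastel and D. Remenik, Acta Math. {\bf 227}, 115
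(2021).

\bibitem{MR} K. Matetski and D. Remenik, Probab. Theory Relat. Fields
{\bf 185}, 615 (2023).

\bibitem{GKWZ} J. de Gier, R. Kenyon, M. Wheeler and Y. Zhou, \emph{The five
vertex model on a rectangle}, arXiv:2606.22004.

\bibitem{TW} C.A. Tracy and H. Widom, Commun. Math. Phys. {\bf 279}, 815
(2008); erratum {\bf 304}, 875 (2011); arXiv:0704.2633.

\bibitem{TW2} C.A. Tracy and H. Widom, J. Stat. Phys. {\bf 132}, 291 (2008);
{\bf 137}, 825 (2009).

\bibitem{BCG} A. Borodin, I. Corwin and V. Gorin, Duke Math. J. {\bf 165}, 563
(2016); arXiv:1407.6729.

\bibitem{RSSS} N. Rajewsky, L. Santen, A. Schadschneider and M. Schreckenberg,
J. Stat. Phys. {\bf 92}, 151 (1998).

\bibitem{Val} L.G. Valiant, Theor. Comput. Sci. {\bf 8}, 189 (1979).

\bibitem{KL} R.M. Karp and R.J. Lipton, Proc. 12th ACM Symposium on Theory of
Computing, 302 (1980).

\bibitem{CFX} J.-Y. Cai, Z. Fu and M. Xia, Inf. Comput. {\bf 259}, 130 (2018).

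\bibitem{ABKM} S. Aaronson, A. Bouland, G. Kuperberg and S. Mehraban, \emph{The
computational complexity of ball permutations}, arXiv:1610.06646.

\bibitem{CLS} R. Curticapean, N. Limaye and S. Srinivasan, \emph{On the
VNP-hardness of some monomial symmetric polynomials}, Proc. FSTTCS 2022.

\bibitem{Marg} \emph{A complexity dichotomy for counting matrices with
prescribed margins}, arXiv:2612.34544.

\bibitem{Lip} R.J. Lipton, \emph{New directions in testing}, DIMACS Ser.
Discrete Math. Theor. Comput. Sci. {\bf 2}, 191 (1991).

\bibitem{STV} M. Sudan, L. Trevisan and S. Vadhan, J. Comput. Syst. Sci.
{\bf 62}, 236 (2001).

\bibitem{Mac} I.G. Macdonald, \emph{Symmetric Functions and Hall Polynomials},
2nd ed. (Oxford University Press, 1995).

\bibitem{Dual} G.M. Sch\"utz, J. Stat. Phys. {\bf 86}, 1265 (1997).

\bibitem{Lin} Y. Lin, \emph{Markov duality for stochastic six vertex model},
Electron. Commun. Probab. {\bf 24} (2019).

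\bibitem{Rys} H.J. Ryser, \emph{Combinatorial Mathematics} (Mathematical
Association of America, 1963).

\bibitem{Pov} A.M. Povolotsky, J. Phys. A {\bf 46}, 465205 (2013);
arXiv:1308.3250.

\end{thebibliography}

\end{document}
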